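# Tight Anytime Guarantees for Multiclass Sparse Decision Trees under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for optimal sparse Decision Trees (DTs) maximise accuracy minus a penalty $\lambda$ per split. They often reach timeout, and we ask what can be guaranteed about the DT they then return. With $q$ features, $n$ examples and $d\le1/\lambda$, time $q^d\,\mathrm{poly}(n)$ suffices on every dataset to obtain a fraction $\lambda d/2$ of the optimal objective, and to come within $1-2\sqrt{\lambda d}+2\lambda d$ of it. Our main results are lower bounds for all algorithms, under the randomised Gap Exponential Time Hypothesis (Gap-ETH). The fraction is optimal up to a constant factor when $1/(\lambda d)$ classes are allowed. The term $\sqrt{\lambda d}$ is optimal up to a factor $O(\ln^{3/2}\frac1{\lambda d})$, even on noise-free data, when $(\lambda d)^{-1/2}$ classes are allowed and $\lambda^{-1/3}\le d\le1/(3\lambda)$. With two classes and small $\lambda$, reaching objective $0.51$ requires time $q^{\Omega(1/\lambda)}$, even if an error-free DT has objective $0.99$.

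## 1. Introduction

Decision Trees (DTs) are valued because a person can read them, and this requires them to be small. The *sparsity problem* expresses this requirement by maximising accuracy minus a penalty $\lambda$ for each split.

Chaouki, Read and Bifet (2025) solve this problem with BRANCHES, an AO\*-type algorithm. On $q$ binary features, they bound its number of branch evaluations by $q^{O(1/\lambda)}$. Such searches frequently reach timeout, so the quality of an interrupted search, its *anytime behaviour*, matters in practice. BRANCHES does well on this front empirically. However, its authors note in their Appendix C that the returned DT carries no quality guarantee, and they suggest that one would require smoothness assumptions.

We determine what can be guaranteed without such assumptions. Suppose that we can afford time $q^d$, so that $\lambda d$ is the affordable share of the exponent $1/\lambda$. A simple cutting argument shows that the best DT of depth $d$ obtains a fraction $\Omega(\lambda d)$ of the optimal objective. One might expect better heuristics or search strategies to improve greatly on this. Under Gap-ETH, and with enough classes, we prove that they cannot gain more than a constant factor in the worst case. We prove a similar result, up to logarithmic factors, for the additive gap to the optimum.

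The second lower bound holds on noise-free data and for $d\ge\lambda^{-1/3}$. Its two-class case shows that the exponent $O(1/\lambda)$ is needed merely to improve on a coin flip by a constant. Both lower bounds rest on an agreement lemma with only logarithmic loss, which we prove from scratch.

## 2. Related Work

**Anytime search:** Several solvers are designed to find good DTs early (Demirović et al., 2023; Kiossou et al., 2026; Upadhya and Cohen, 2026), and van der Linden et al. (2026) compare search strategies. Sullivan et al. (2024) prove that their AO\*-type algorithm returns the best tree in the graph explored so far. To our knowledge, the best worst-case quality obtainable in a given time was not known.

**Hardness:** Hancock et al. (1996) prove that the size of consistent trees and lists is hard to approximate. Feldman et al. (2009) prove that weakly learning noisy conjunctions by conjunctions is NP-hard. The closest running-time bound we know is due to Koch et al. (2023, Theorem 3). Under randomised ETH, it rules out time $q^{o(k)}$ for fitting a disjunction of $k$ features by a function of $k$ features with error $O(1/q)$. Under the stronger Gap-ETH, we obtain an exponent linear in the size of the perfect DT for any constant error below $1/2$. Koch et al. (2024) and Vardi (2026) treat weak or improper learning of noise-free trees. When hypotheses of any size are allowed, the exponent is at most logarithmic in the tree size (Ehrenfeucht and Haussler, 1989).

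**Agreement tests:** Encoding a formula by assignments to a few random sets of clauses is due to Dinur and Manurangsi (2018). Manurangsi (2020) compares these assignments on common intersections and obtains linear exponents for every fixed gap. We use this encoding. A tight trade-off also needs a nearly optimal dependence on the gap, and our noise-free construction must handle many assignments per set. Lemma 5 provides both.

## 3. Problem Formulation

### 3.1 The sparsity problem

A dataset has $n$ examples, $q\ge2$ categorical features and at most $K$ classes. A *branch* $l$ is a conjunction of feature values. We let $\mathcal H(l)$ be the fraction of all examples that lie in $l$ and belong to its majority class. A DT $T$ with $\mathcal S(T)$ splits has objective

$$\mathcal H_\lambda(T)=\sum_{l\text{ leaf of }T}\mathcal H(l)-\lambda\,\mathcal S(T),$$

where $0<\lambda<1$ is rational. Let $T^*$ be a maximiser. Its objective is positive, so $\mathcal S(T^*)<1/\lambda$. The *ratio* of $T$ is $\mathcal H_\lambda(T)/\mathcal H_\lambda(T^*)$, and its *regret* is $\mathcal H_\lambda(T^*)-\mathcal H_\lambda(T)$.

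**Remark:** The complexity theorem of Chaouki et al. is stated with the depth term $1/(K\lambda)$, whereas its proof gives $(K-1)/(K\lambda)$. The two coincide for $K=2$. We refer to the latter.

### 3.2 Time budgets

Fix $\lambda$, $K$ and an integer $d\ge1$. An algorithm has **exponent $d$** if it runs in time $O(q^dn^a)$ for some constant $a$. The algorithm and its constants may depend arbitrarily on $\lambda$, $K$ and $d$. It may be randomised, in which case it must meet its guarantee with probability at least $2/3$. Any solver stopped at such a time limit is an example.

Our lower bounds assume the following hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017). The bound on occurrences is without loss of generality; see Manurangsi (2020).

**Randomised Gap-ETH.** There are constants $\beta,\gamma\in(0,1)$ and $\Delta$ with the following property. Consider 3-CNF formulas with $N$ clauses in which every variable occurs between $1$ and $\Delta$ times. No bounded-error randomised algorithm running in time $O(2^{\beta N})$ distinguishes satisfiable formulas from *far* formulas, in which every assignment violates at least $\gamma N$ clauses.

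## 4. The Guarantee

Let $T_d$ maximise $\mathcal H_\lambda$ among DTs of depth at most $d$.

**Theorem 1 (Anytime guarantee).** *$T_d$ can be computed with exponent $d$. If $\lambda d\le1$, then on every dataset its ratio is at least $\lambda d/2$ and its regret is at most $1-2\sqrt{\lambda d}+2\lambda d$.*

The proof cuts $T^*$ into few shallow pieces and keeps the best one, a standard device in exponential-time approximation. It allows multi-way splits. BRANCHES acquires this guarantee if half of the running time is spent computing $T_1,T_2,\dots$

## 5. The Lower Bounds

**Theorem 2 (Ratio).** *Assume randomised Gap-ETH. For every $\eta\in(0,1)$ there is a constant $c_\eta$ such that, for all $K\ge2$, $\lambda$ and $d$, no algorithm of exponent $d$ guarantees*

$$\mathcal H_\lambda(T)\ge\frac1K+c_\eta\lambda d$$

*on datasets with binary features, at most $K$ classes and $\mathcal H_\lambda(T^*)\ge1-\eta$.*

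**Theorem 3 (Regret on noise-free data).** *Assume randomised Gap-ETH. There is a constant $c\ge1$ with the following property. Let $K\ge2$ and $\lambda^{-1/3}\le d\le1/(3\lambda)$, and put*

$$\delta=c\sqrt{\lambda d}\,\ln^{3/2}\frac1{\lambda d}.$$

*No algorithm of exponent $d$ guarantees $\mathcal H_\lambda(T)\ge1/K+\delta$ on datasets with binary features and at most $K$ classes that some DT with at most $\delta/\lambda$ splits classifies without error.*

Table 1 compares the bounds. Its first row uses Theorem 2 with $\eta=1/2$. For the second row, the datasets of Theorem 3 have optimum at least $1-\delta$. Regret at most $1-3\delta$ would therefore give objective at least $2\delta\ge1/K+\delta$.

**Table 1.** Worst-case guarantees with exponent $d$, where $\epsilon=\lambda d$.

| | Achieved by $T_d$ | Limit under Gap-ETH | Range |
|---|---|---|---|
| Ratio | $\epsilon/2$ | $O(\epsilon)$ | $K\ge1/\epsilon$, $\epsilon\le1$ |
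| Regret | $1-\Omega(\sqrt\epsilon)$ | $1-O(\sqrt\epsilon\,\ln^{3/2}\frac1\epsilon)$ | $K\ge\epsilon^{-1/2}$, $\epsilon\le\frac13$, $d\ge\lambda^{-1/3}$ |

Taking $K=2$ and $\lambda d$ close to a small constant in Theorem 3 gives the following.

**Corollary 4 (Two classes).** *Assume randomised Gap-ETH. For every $\alpha\in(0,1/2)$ there is $b>0$ such that, for all sufficiently small $\lambda$, no algorithm of exponent $\lfloor b/\lambda\rfloor$ guarantees objective $1/2+\alpha$ on two-class datasets that have an error-free DT of objective at least $1-\alpha$.*

We now describe the constructions. All proofs are in Appendix A.

### 5.1 Views and tests

Fix an integer $m\ge2$, and put $p=\beta/(20d)$ and $c_0=\gamma/250$. We call the elements of $[m]$ *windows*. Let $\mu_t$ be the distribution on subsets of $[m]$ that includes each window independently with probability $t$.

Given a formula, draw a set $Q_e$ for each clause $e$ and two sets $Q'_v,Q''_v$ for each variable $v$, all independently from $\mu_p$. Window $i$ sees the variables

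$$U_i=\{v:\ i\in Q'_v\cup Q''_v,\ \text{or}\ i\in Q_e\text{ for some clause }e\text{ containing }v\}.$$

For nonempty $W\subseteq[m]$, let $B(W)=\bigcap_{i\in W}U_i$. An *incidence* is a pair $(e,v)$ with $v$ occurring in $e$. The draw is **regular** if:

1. $|U_i|\le10pN$ for every $i$.
2. For every triple $(Q,Q',Q'')$, at most $4N\mu_p(Q)\mu_p(Q')\mu_p(Q'')$ incidences satisfy $(Q_e,Q'_v,Q''_v)=(Q,Q',Q'')$.

These counts have expectations at most $9pN$ and $3N\mu_p(Q)\mu_p(Q')\mu_p(Q'')$ respectively. Their variances are $O(N)$ because occurrences are bounded. Since $m$ and $p$ are fixed, the draw is regular with probability $1-o(1)$.

**Views:** A *view* $f$ consists of a window $i=i(f)$ and an assignment to $U_i$ that satisfies every clause $e$ with $i\in Q_e$. For a set $F$ of views, $F_i$ denotes those with window $i$.

**Tests:** A *test* is a pair $(W,a)$, where $W\ne\emptyset$ and $a$ is an assignment to $B(W)$. We give it weight $\mu_t(W)$, and also write $\mu_t$ for the resulting measure on tests. The tests that match a view $f$ are

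$$A(f)=\{(W,f|_{B(W)}):\ i(f)\in W\}.$$

Let $A(F)=\bigcup_{f\in F}A(f)$. We have $\mu_t(A(f))=t$. If $i(f)\ne i(f')$, then $\mu_t(A(f)\cap A(f'))\le t^2$.

A satisfying assignment restricts to views $f_1^*,\dots,f_m^*$, which we call *honest*. A test $(W,a)$ that matches one honest view matches $f_i^*$ for every $i\in W$. Hence the tests matching honest views have total weight at most $1$, however large $m$ is. For a far formula, different windows overlap very little.

**Lemma 5 (Agreement).** *Suppose that the formula is far and the draw is regular. For every set $F$ of views and every $0<t\le c_0p/\ln(3+p|F|)$,*

$$\mu_t(A(F))\ge\frac12\sum_{i=1}^m\mu_t(A(F_i)).$$

### 5.2 The noisy dataset

Let $m=\lfloor\eta/(4\lambda)\rfloor$, and define a measure on tests by

$$\nu=\frac\eta4\sum_{u\ge1}\frac{\mu_{t_u}}{u^2},\qquad t_u=\frac{c_0p}{u}.$$

There is one feature per view. To draw an example, activate each test $x$ independently with probability $1-e^{-\nu(x)}$. Let $Z_f$ indicate that $A(f)$ contains an active test. Independently, draw a uniform hidden window $I$ and set

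$$X_f=Z_f\vee\mathbb 1\{i(f)=I\},\qquad Y=I\bmod K.$$

A decision list can scan all $m$ honest views and find $I$, because they share their noise. For a far formula, the noise of different windows accumulates and typically interrupts a scan after $O_\eta(d)$ windows.

### 5.3 The noise-free dataset

Put $\epsilon=\lambda d$ and $\Lambda=\ln(1/\epsilon)$, and define

$$t=\frac{c_0p}{2\Lambda},\qquad G=\left\lceil(\epsilon\Lambda^3)^{-1/2}\right\rceil,\qquad m=G\left\lceil\frac{3\Lambda}t\right\rceil,\qquad r=\left\lceil\log_2\frac1\epsilon\right\rceil+1.$$

Divide the windows into $G$ equal groups. A test $(W,a)$ is *full* if $W$ meets every group. Let $\bar\mu$ be the restriction of $\mu_t$ to full tests. Set the thresholds $\theta_0=0$ and $\theta_\ell=2^{\ell-r}$ for $1\le\ell\le r$.

To draw an example, let each test $x$ ring at the times of an independent Poisson process of rate $\bar\mu(x)$. Let $\tau_f$ be the first time that a test in $A(f)$ rings. Independently, draw a uniform hidden window $I$, and let $Y$ be its group number modulo $K$. There is one feature for each view $f$ and each *level* $0\le\ell\le r$:

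$$X_{f,\ell}=\begin{cases}\mathbb 1\{\tau_f\le\theta_{\ell+1}\}&\text{if }\ell<r\text{ and }i(f)\text{ is in the group of }I,\\ 1&\text{if }\ell=r\text{ and }i(f)=I,\\ \mathbb 1\{\tau_f\le\theta_\ell\}&\text{otherwise.}\end{cases}$$

The hidden group thus hears each ring one level earlier than the other groups. A list that scans the honest views level by level always stops in the correct group.

## 6. Conclusion and Future Work

An interrupted search for sparse DTs can carry a guarantee without any assumption on the data. Under Gap-ETH and in the ranges of Table 1, a depth-limited search already gives the best ratio up to a constant factor, and the best term subtracted from $1$ in the regret up to logarithmic factors. Substantially stronger guarantees must use properties of the data.

Three questions remain open. For a fixed number of classes, our lower bounds apply, but we do not have matching algorithms as $\lambda d\to0$. We do not know whether the logarithmic factor and the condition $d\ge\lambda^{-1/3}$ in Theorem 3 are necessary. Lastly, it would be desirable to replace Gap-ETH with ETH.

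## Appendix A. Proofs

### A.1 Proof of Theorem 1

There are $O(q^d)$ sets of at most $d$ features, and each determines at most $n$ nonempty branches. Dynamic Programming over these branches computes $T_d$ with exponent $d$.

Let $k=\mathcal S(T^*)$. The case $k=0$ is trivial, so assume $k\ge1$. We partition the internal nodes of $T^*$ into pieces. The *height* of a remaining node is the largest number of remaining nodes on a downward path starting there. While the root has height greater than $d$, choose a node of height exactly $d$ and remove it, with its remaining descendants, as one piece. The nodes left at the end form the last piece.

Let $R$ be the number of pieces. All but the last contain at least $d$ nodes, so $(R-1)d<k<1/\lambda$.

Each piece, applied to the whole dataset, is a DT of depth at most $d$. Assign each leaf $l$ of $T^*$ to the piece containing its parent. The corresponding leaf $l'$ of that piece contains $l$, so $\mathcal H(l')\ge\mathcal H(l)$. The pieces have $k$ splits in total. Their objectives therefore sum to at least $\mathcal H_\lambda(T^*)$, which gives

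$$\mathcal H_\lambda(T_d)\ge\mathcal H_\lambda(T^*)/R.$$

With $\epsilon=\lambda d\le1$, we have $R\le1+1/\epsilon\le2/\epsilon$, which proves the ratio. Moreover, $\mathcal H_\lambda(T^*)\le1-(R-1)\epsilon$. The regret is thus at most

$$\big(1-(R-1)\epsilon\big)\Big(1-\frac1R\Big)=1+2\epsilon-R\epsilon-\frac{1+\epsilon}R\le1+2\epsilon-2\sqrt\epsilon.\qquad\blacksquare$$

### A.2 Proof of Lemma 5

A *partner* of $f\in F$ in $W$ is a view $f'\in F$ such that $i(f')\in W\setminus\{i(f)\}$ and $f'$ agrees with $f$ on $B(W\cup\{i(f)\})$. Enlarging $W$ preserves partners.

**Lemma 6.** *Under the hypotheses of Lemma 5, if $F\ne\emptyset$, then some $f\in F$ has a partner in $W\sim\mu_t$ with probability at most $1/2$.*

*Proof.* Suppose otherwise. We construct an assignment that violates fewer than $\gamma N$ clauses.

Put $L=\ln(3+p|F|)$ and $R=\lfloor p/t\rfloor$. Then $L\ge1$ and $R\ge L/(2c_0)$. Fix an order on $F$. Let $M(f,\cdot)$ be the distribution of the first partner of $f$ in $W\sim\mu_t$, conditioned on a partner existing. Let $\pi$ be a stationary distribution of the finite Markov chain $M$.

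**Step 1: a slowly growing potential.** For $P\subseteq[m]$, define

$$J_P(f)=\{h\in F:\ i(h)\in P\text{ and }h\text{ agrees with }f\text{ on }B(P\cup\{i(f)\})\}.$$

This set grows with $P$. If $f'$ is a partner of $f$ in $W$, then

$$J_{P\cup W}(f)\supseteq J_P(f)\cup J_P(f').\tag{1}$$

Indeed, $i(f')\in W$, so each $h\in J_P(f')$ agrees with $f'$, and hence with $f$, on $B(P\cup W\cup\{i(f)\})$.

Let $P_j$ be the union of the first $j$ of a sequence of independent sets drawn from $\mu_t$. Write $\phi(J)=\ln(1+|J|)$ and $\Phi_j=\mathbb E\,\phi(J_{P_j}(f))$, where $f\sim\pi$ is independent of the sequence. Then $\Phi_j$ is nonnegative and nondecreasing. Since $Rt\le p$, Jensen's inequality gives $\Phi_R\le\ln(1+p|F|)\le L$. Hence some $j$ with $\lfloor R/2\rfloor\le j<R$ satisfies

$$\Phi_{j+1}-\Phi_j\le2L/R\le4c_0.$$

Fix this $j$, and write $P=P_j$ and $J=J_P$. Given $f$, draw $f'$ and $f''$ independently from $M(f,\cdot)$, and independently of $P$. The next set in the sequence contains a partner of $f$ with probability greater than $1/2$. By (1),

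$$\mathbb E\big[\phi(J(f)\cup J(f'))-\phi(J(f))\big]\le8c_0.\tag{2}$$

**Step 2: two partners share a witness.** Define

$$D(J,J')=2\phi(J\cup J')-\phi(J)-\phi(J').$$

Since $\phi$ is monotone and submodular,

$$\phi(J'\cup J'')+\phi(J)\le\phi(J\cup J')+\phi(J\cup J'').$$

Thus $D$ is nonnegative and satisfies the triangle inequality. Stationarity gives $\mathbb E\,\phi(J(f'))=\mathbb E\,\phi(J(f))$. Together with (2), this yields $\mathbb E\,D(J(f),J(f'))\le16c_0$, and therefore

$$\mathbb E\,D(J(f'),J(f''))\le32c_0.$$

Two disjoint sets of sizes $a\ge1$ and $b\ge0$ have $D\ge\ln2$, because

$$(1+a+b)^2-2(1+a)(1+b)=a^2+b^2-1\ge0.$$

Also, $J(f')$ is empty only if none of the $j$ sets forming $P$ contains a partner of $f'$. This has probability at most $2^{-j}\le1/(j+1)\le4c_0$. By Markov's inequality,

$$\Pr[J(f')\cap J(f'')=\emptyset]\le\frac{32c_0}{\ln2}+4c_0\le51c_0.\tag{3}$$

Fix a view $f$ conditioned on which (3) still holds.

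**Step 3: decoding.** Since $Rt\le p$, we can couple $Q\sim\mu_p$ with $R$ independent sets drawn from $\mu_t$ so that all of them lie in $Q$. Given $Q$, sample these sets from their conditional distribution. Output the first partner of $f$ in the first set that contains one. For $Q\sim\mu_p$, this procedure fails with probability at most $2^{-R}\le2c_0$. Otherwise its output has distribution $M(f,\cdot)$ and its window lies in $Q$.

Apply the procedure to each $Q_e$ and each $Q'_v$, with independent coins, to obtain views $f_e$ and $f_v$. Use the same coupling to extract from $Q''_v$ the union $P_v$ of the first $j$ sets. Give variable $v$ the value $f_v(v)$, or an arbitrary value if the procedure failed.

Call an incidence $(e,v)$ *good* if $f_e$ and $f_v$ exist and some view $h$ lies in $J_{P_v}(f_e)\cap J_{P_v}(f_v)$. In that case, every window in $P_v\cup\{i(f_e),i(f_v)\}$ sees $v$, so

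$$f_e(v)=h(v)=f_v(v).$$

Since $f_e$ satisfies $e$, our assignment satisfies every clause whose incidences are all good.

With the draw and $F$ fixed, the probability that an incidence is not good is a function of $(Q_e,Q'_v,Q''_v)$ alone. By (3), this function has mean at most $55c_0$ under $\mu_p^{\otimes3}$. By regularity, the expected number of incidences that are not good is at most $220c_0N<\gamma N$. This contradicts the formula being far. $\blacksquare$

We now prove Lemma 5 by induction on $|F|$. The empty case is trivial, and the condition on $t$ passes to subsets. Take $f$ from Lemma 6 and let $i=i(f)$. Consider two events for $W\sim\mu_t$:

- $E_1$: $f$ has no partner in $W$.
- $E_2$: no other view in $F_i$ agrees with $f$ on $B(W\cup\{i\})$.

Neither event depends on whether $i\in W$. Removing $f$ lowers $\mu_t(A(F))$ by $t\Pr[E_1\cap E_2]$ and lowers $\mu_t(A(F_i))$ by $t\Pr[E_2]$.

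Both events are decreasing in $W$. Harris's inequality (1960) states that decreasing events are nonnegatively correlated under a product measure. Thus $\Pr[E_1\cap E_2]\ge\Pr[E_2]/2$, which completes the induction. $\blacksquare$

### A.3 The common reduction

In this section and the next two, a *tree* is a DT with arbitrary classes at its leaves.

**From formulas to datasets:** Given a formula, make the draw of Section 5.1. Reject if the draw is irregular or some window has no view. Otherwise, sample $n=N^2$ examples from the relevant construction.

The parameters $m$, $r$, $\lambda$ and $d$ do not depend on $N$. There are thus $O(2^{10pN})$ features and tests, and sampling takes time $2^{10pN}\mathrm{poly}(N)$. Rounding probabilities to $O(N)$ bits changes the distribution of the dataset by $o(1)$. An algorithm of exponent $d$ then runs in time

$$2^{10pdN}\mathrm{poly}(N)=2^{\beta N/2}\mathrm{poly}(N),$$

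and we stop it if it exceeds its time bound.

There are $2^{O(N)}$ trees with at most $1/\lambda$ splits. By Hoeffding's inequality, with probability $1-o(1)$, each has empirical accuracy within $\lambda$ of its true accuracy. Larger trees have negative objective.

We accept if the returned DT reaches the objective stated in the theorem. To contradict Gap-ETH, after two independent repetitions, it suffices to prove two facts:

- Satisfiable formulas give datasets that meet the theorem's promise.
- Far formulas give datasets on which no tree reaches the stated objective.

**Bounding accuracy:** Both constructions have a reference vector $Z\le X$ that is independent of $I$. In Section 5.3 it is $Z_{f,\ell}=\mathbb 1\{\tau_f\le\theta_\ell\}$. Call a node *revealing* if $Z$ reaches it and $X$ differs from $Z$ on the feature it tests. If no node is revealing, then $X$ and $Z$ reach the same leaf. Hence

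$$\Pr[T(X)=Y]\le\max_y\Pr[Y=y]+\Pr[\text{some node is revealing}].\tag{4}$$

The *spine* of a tree is the path followed by the all-zero vector. A spine node can be revealing only if $Z$ vanishes on its feature and on all earlier spine features.

### A.4 Proof of Theorem 2

We take $c_\eta\ge8/\eta$. If $\lambda d>\eta/8$, the stated objective exceeds $1$ and there is nothing to prove. Otherwise $m\ge2$ and $1/m\le8\lambda/\eta$.

**Satisfiable formulas:** Scan the honest views, and predict the class of the first window whose feature equals $1$. This is correct unless a test matching an honest view is active, which has probability at most $\frac\eta4\sum_uu^{-2}\le\eta/2$. The empirical objective is at least

$$1-\eta/2-\lambda m-\lambda\ge1-\eta.$$

**Far formulas:** Fix a tree with $s\le1/\lambda$ splits. We have $\max_y\Pr[Y=y]\le1/K+1/m$.

A node off the spine is reached only if a specific spine feature has $Z_f=1$. This has probability at most $\nu(A(f))\le\eta c_0p/2$. To be revealing, the node must also test window $I$. It is therefore revealing with probability at most $\eta c_0p/(2m)\le\lambda$.

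For the spine, list its distinct windows in order of first appearance, and keep the first view of each. Let $F$ consist of the first $j$ of these views. Lemma 5, with $t=t_u$ and $u=\lceil\ln(3+pj)\rceil$, gives

$$\Pr[Z\text{ vanishes on }F]=e^{-\nu(A(F))}\le\exp\left(-\frac{\eta c_0\,pj}{8\lceil\ln(3+pj)\rceil^3}\right).$$

At most $2/p$ values of $j$ share the same $x=\lfloor pj\rfloor$. The sum of these probabilities over $j$ is thus at most $C_\eta/p$, where

$$C_\eta=2\sum_{x\ge0}\exp\left(-\frac{\eta c_0\,x}{8\lceil\ln(4+x)\rceil^3}\right)<\infty.$$

Since $I$ is uniform and independent of $Z$, some spine node is revealing with probability at most $C_\eta/(pm)$.

The contribution $\lambda s$ of the nodes off the spine is cancelled by the penalty. By (4), the empirical objective is at most

$$\frac1K+\frac1m+\frac{C_\eta}{pm}+\lambda=\frac1K+O_\eta(\lambda d).$$

This is below the stated objective when $c_\eta$ is large enough. $\blacksquare$

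### A.5 Proof of Theorem 3

We may assume $\epsilon\Lambda^3\le1$, since otherwise $\delta>1$. As $\epsilon\le1/3$, we have

$$\Lambda\ge1,\qquad G\le2(\epsilon\Lambda^3)^{-1/2}\le\epsilon^{-2},\qquad\theta_1\le\epsilon,\qquad tm\ge3G,\qquad t\le\frac1{10d\Lambda}.$$

**Satisfiable formulas:** Scan the honest views at level $0$, then at level $1$, and so on. Predict the class of the group of the first feature that equals $1$. Let $\tau=\min_i\tau_{f_i^*}$.

Suppose that $\theta_\ell<\tau\le\theta_{\ell+1}$ for some $\ell<r$. All scanned features below level $\ell$ vanish, as do those at level $\ell$ outside the hidden group. The test that rings at time $\tau$ is full, so it matches an honest view in the hidden group. That view's feature at level $\ell$ equals $1$, and the prediction is correct.

If $\tau>1$, the only scanned feature equal to $1$ is that of window $I$ at level $r$. The prediction is again correct.

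The list therefore makes no error, and its penalty is

$$\lambda m(r+1)=O(\lambda Gd\Lambda^3)=O\big(\sqrt{\epsilon\Lambda^3}\big).$$

This is at most $\delta$ when $c$ is large enough.

**Far formulas:** Let $F$ be a set of at most $1/\lambda$ views. Then $\ln(3+p|F|)\le\ln(3+1/\epsilon)\le2\Lambda$, so Lemma 5 applies with our $t$. Conditioned on containing a given window, $W\sim\mu_t$ misses some group with probability at most $Ge^{-3\Lambda}\le\epsilon$. Restricting to full tests thus removes weight at most $\epsilon t$ from each $A(f)$, and

$$\sum_i\mu_t(A(F_i))\le2\bar\mu(A(F))+2\epsilon t|F|.\tag{5}$$

Fix a tree with $s\le1/\lambda$ splits. We bound four contributions to the last term of (4).

*Spine nodes at level $0$.* Each is revealing with probability at most $\theta_1t/G\le\epsilon t/G$.

*Spine nodes at level $r$.* By (5), $Z$ vanishes on $j$ such features from distinct windows with probability at most $e^{-(1/2-\epsilon)tj}\le e^{-tj/6}$. As in Section A.4, the total contribution is at most

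$$\frac1m\sum_{j\ge1}e^{-tj/6}\le\frac6{tm}\le\frac2G.$$

*Other spine nodes.* List their features in order as $(f_1,\ell_1),(f_2,\ell_2),\dots$ The rings form a Poisson process on pairs (test, time). Define the regions

$$\mathcal R_j=\bigcup_{u\le j}A(f_u)\times(0,\theta_{\ell_u}],\qquad\mathcal R_j^g=\bigcup_{\substack{u\le j\\ i(f_u)\text{ in group }g}}A(f_u)\times(0,2\theta_{\ell_u}].$$

Let $h_j$ and $b_j^g$ be their measures under the product of $\bar\mu$ and Lebesgue measure. Put $b_j=\sum_gb_j^g$.

For $\theta\in(0,1]$, let $F(\theta)=\{f_u:u\le j,\ \theta_{\ell_u}\ge\theta\}$. The slice of $\mathcal R_j$ at time $\theta$ is $A(F(\theta))$. The slices of the regions $\mathcal R_j^g$ at time $2\theta$ have total weight at most $\sum_i\mu_t(A(F(\theta)_i))$. Integrating (5) over $\theta$ gives

$$b_j\le4h_j+4\epsilon tj.\tag{6}$$

Suppose that the hidden group is $g$ and that one of these nodes is revealing. Then, for some index, $\mathcal R^g$ contains a ring and $\mathcal R$ does not. Let $j$ be the first index for which $\mathcal R_j^g$ contains a ring. There is a ring in $\mathcal R_j^g\setminus\mathcal R_{j-1}^g$ and none in $\mathcal R_j$. Disjoint regions are independent, so this has probability at most $e^{-h_j}(b_j^g-b_{j-1}^g)$.

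The weights $e^{-h_j}$ are nonincreasing. Averaging over $g$, summing by parts and using (6), the total contribution is at most

$$\frac1G\sum_je^{-h_j}(b_j-b_{j-1})\le\frac4G\sum_je^{-h_j}(h_j-h_{j-1}+\epsilon t)\le\frac{4+4\epsilon ts}G.$$

The last step uses $\sum_je^{-h_j}(h_j-h_{j-1})\le\int_0^\infty e^{-h}\,dh=1$.

*Nodes off the spine.* With probability at most $1/G$, the vector $Z$ leaves the spine at a view in the hidden group. Set this event aside. Consider a node that tests a view $f'$ and whose path leaves the spine at a view $f$. Reaching it requires $\tau_f\le1$.

If the node has level $r$, it is revealing with probability at most $t/m\le t^2/G$. Otherwise, it is revealing only if $f'$ is in the hidden group and $\tau_{f'}\le1$. Since $f$ is not in that group, only nodes with $i(f')\ne i(f)$ contribute. For these,

$$\Pr[\tau_f\le1,\ \tau_{f'}\le1]\le\mu_t(A(f)\cap A(f'))+t^2\le2t^2.$$

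Each node off the spine thus contributes at most $2t^2/G$.

**Summary:** We have $\max_y\Pr[Y=y]\le1/K+1/G$. Adding the contributions in (4) gives

$$\Pr[T(X)=Y]\le\frac1K+\frac8G+s\cdot\frac{5\epsilon t+2t^2}G.$$

The bound on $t$ gives $5\epsilon t\le\lambda/2$. The hypothesis $d^3\ge1/\lambda$ gives

$$\frac{2t^2}G\le\frac{\sqrt{\epsilon\Lambda^3}}{50d^2\Lambda^2}\le\frac12\sqrt{\frac\lambda{d^3}}\le\frac\lambda2.$$

The penalty therefore cancels the term proportional to $s$. Every tree has empirical objective at most

$$\frac1K+\frac8G+\lambda\le\frac1K+9\sqrt{\epsilon\Lambda^3},$$

which is below $1/K+\delta$ for $c>9$. $\blacksquare$
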